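# A Square-Root Law for Binary Log-Linear Learning with Last-Heard Actions in Supermodular Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary log-linear learning at temperature $\tau$ when each of $n$ agents responds to the last actions it has heard. In every iteration, each link is up independently with probability at least $p$. The game is a supermodular potential game with ordered actions, unit moves and utility increments of at most one. We prove that, with high probability, the stationary outcome lies between the maximizers of two linear tilts of the potential. The tilts have size $O(\sqrt{\tau/(np)}+\tau\ln N)$, where $N$ is the total number of action increments, whatever the interaction graph. For binary actions we prove a matching lower bound, provided that $n\ge\tau^{-4}$ and both terms are below a constant. In this range, and once $\tau$ is low enough for perfect links, a maximizer with margin $\theta$ needs a probability of connectivity of order $\tau/(n\theta^2)$ in the worst case.

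## I. Introduction

Potential games [2] turn a global objective into local utilities. Log-linear learning [3] and its binary variant, BLLL [4], then concentrate on the potential maximizers as the temperature $\tau$ decreases. This guarantee assumes that every agent knows the current actions of the others.

Muralidharan, Yan and Mostofi [1] asked how good the links must be for the guarantee to survive packet drops. In their analysis, an agent uses a substitute utility when a packet is missing. Their sufficient condition is a drop probability that is exponentially small in $1/\tau$, and their example shows that this can be necessary. They also suggest that an agent could reuse the last action it has heard, and leave the evaluation of this rule to future work.

Later work treats permanently lost links [5], general perturbations of the learning rule with constants exponential in the number of agents [6], and memoryless responses to noisy channels in coordination games [7]. Outdated information has been studied for asynchronous Gibbs sampling, where the bias bounds of [8], [9] require Dobrushin's high-temperature condition. In the limit $\tau\to0$ for a fixed game, simultaneous revisions can change the selected equilibrium [4], [10], while supermodularity yields several robustness results [11], [12]. These works do not determine the link quality that the last-heard rule needs in a large network at a given low temperature.

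The goal of this paper is to determine it for supermodular potential games. Let $\gamma=np$. This is the guaranteed mean number of packets that a link delivers per revision of an agent, and it may be far below one. We show that the margin a maximizer needs in order to be selected is of order

$$\sqrt{\tau/\gamma}+\tau\ln n \tag{1}$$

for binary actions. Theorem 1 proves sufficiency for all $n$, $\tau$ and $p$, and also covers longer ordered action sets. Every agent may interact with all the others, and the interactions need not be pairwise. Theorem 2 proves necessity when $n\ge\tau^{-4}$ and both terms of (1) are small. The second term is needed even with perfect links, so the first is the price of outdated information. In particular, the required connectivity *falls* as the temperature is lowered.

The square root comes from a trade-off. Suppose that a group of agents crosses a potential barrier during $t$ revisions per agent. Those who have moved must refrain from moving back, which costs about $t$ per agent in log-probability. Those who move later have not yet heard of the latest moves, which costs about $1/(\tau\gamma t)$. The best total is of order $1/\sqrt{\tau\gamma}$. The main difficulty is to pay this price only once per move in an arbitrary game, where a crossing may have many stages.

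We borrow several ideas. Comparison with a reversible chain by stochastic ordering appears in [12], and monotone bounds on outdated values are standard for asynchronous iterations [13]. Averaging marginals over a random order is the Shapley–Owen formula [14]. Climbing a barrier along a reversed relaxation path is a familiar principle of large deviations [16].

## II. Problem Setup

This section defines the games, the learning rule and the links. Throughout, $\beta=1/\tau$, $\sigma(x)=1/(1+e^{-x})$ and $x^+=\max\{x,0\}$.

### A. Supermodular Potential Games

There are $n\ge2$ agents. Agent $i$ has the actions $\mathcal A_i=\{0,\dots,k_i\}$ with $k_i\ge1$, and $N=\sum_ik_i$. The game has a potential $\phi$: a unilateral change of $a_i$ changes the utility $U_i$ and $\phi$ by the same amount.

A *unit* is a pair $u=(i,v)$ with $1\le v\le k_i$. We identify a profile $a$ with the set of units $\{(i,v):v\le a_i\}$. Thus $|a|=\sum_ia_i$, and the coordinatewise maximum $\vee$ and minimum $\wedge$ are union and intersection. The *next units* of $a$ are the units $(i,a_i+1)$ with $a_i<k_i$. The *marginal* of $u=(i,v)$ is

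$$\partial_u(a)=\phi(v,a_{-i})-\phi(v-1,a_{-i}),$$

which does not depend on $a_i$.

**Definition 1.** The game is *supermodular* if every $\partial_u$ is nondecreasing. It is *normalized* if $|\partial_u|\le1$ for every $u$.

Supermodularity implies $\phi(a)+\phi(a')\le\phi(a\vee a')+\phi(a\wedge a')$. Binary coordination games on weighted graphs are the standard example.

**Definition 2.** A maximizer $a^*$ has *margin* $\theta$ if $\phi(a^*)-\phi(a)\ge\theta\|a-a^*\|_1$ for all $a$.

### B. Binary Log-Linear Learning with Last-Heard Actions

The constrained action set is $\mathcal A_i^{\rm cons}(a_i)=\{a_i-1,a_i,a_i+1\}\cap\mathcal A_i$. Agent $i$ keeps a *record* $b^i_j$ of the action of each $j\ne i$. An iteration has two steps.

1. The communication graph is drawn as in [1]. Given the past, the links $\{i,j\}$ are up independently, with possibly action-dependent probabilities $p_{{\rm c},i,j}(a)\ge p>0$. The two ends of every link that is up record each other's current action.
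2. A uniformly chosen agent $i$ draws a trial action $\hat a_i$ uniformly from $\mathcal A_i^{\rm cons}(a_i)$. It adopts this action with probability $\sigma\big(\beta[U_i(\hat a_i,b^i)-U_i(a_i,b^i)]\big)$.

Actions and records form a Markov chain, which we call the *system*. The *zero state*, in which all actions and records are $0$, is reachable from every state and has a self-loop. Hence the system converges to a unique stationary distribution. We write $\mu$ for its marginal on the actions.

The system is *below* a profile $z$ if $a\le z$ and $b^i_j\le z_j$ for all $i\neq j$.

### C. The Driving Variables

We generate each iteration from the chosen agent $I$ and independent uniform variables $V,\Gamma,\xi_{ij}\in[0,1]$. The link $\{i,j\}$ is up if $\xi_{ij}\le p_{{\rm c},i,j}(a)$. We call it *sure* if $\xi_{ij}\le p$.

Let $m=|\mathcal A_I^{\rm cons}(a_I)|\in\{2,3\}$. The trial action is $a_I+1$ if $V\le1/m$, and $a_I-1$ if $V>1-1/m$, provided that action exists. Otherwise it is $a_I$. It is adopted if $\Gamma$ is at most the adoption probability.

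Two kinds of events depend only on these variables.

- An *up signal of strength $x$* for agent $i$ is $\{I=i,\ V\le\frac12,\ \Gamma\le\sigma(\beta x)\}$. Its probability is $\sigma(\beta x)/(2n)$.
- A *down signal of strength $x$* for agent $i$ is $\{I=i,\ V>\frac23,\ \Gamma\le\sigma(-\beta x)\}$. Its probability is at least $e^{-\beta x^+}/(6n)$.

A signal for a unit means a signal for its agent. Let $u=(i,v)$ and $x\ge\partial_u(b^i)$. Then agent $i$ can move from $v-1$ to $v$ only at an up signal of strength $x$. If $a_i\le v$, a down signal of strength $x$ leaves it with $a_i\le v-1$.

## III. Impact of Outdated Actions on Binary Log-Linear Learning

All games in this section are normalized and supermodular. We first bound the probability that the system moves down in a prescribed way. We then derive the sufficient condition, and finally give an example that matches it.

### A. Lowering the System along a Schedule

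Fix profiles $z'\le z$ and a block of $T\ge4p^{-1}\ln n$ iterations. A *schedule* assigns distinct iterations $s_u\le T/2$ to the units $u\in z\setminus z'$, with the higher units of each agent first. It may be random, independently of the driving variables.

Let $g(s)$ be $z$ without the units that have $s_u<s$. The *held units* $H(s)$ are the next units of $g(s)$ that belong to $z$.

Consider an imaginary observer who hears each agent in each iteration independently with probability $p$. Its record is $\hat g_j(s)=g_j(s')$, where $s'\le s$ is the last iteration in which it heard $j$. If there is none, $\hat g_j(s)=z_j$. Thus $\hat g$ is nonincreasing and $g\le\hat g\le z$.

Let $\kappa(z)$ be the maximum of $\sigma(\beta\partial_u(z))$ over the next units of $z$, or $0$ if there are none. Define

$$X=\sum_{u\in z\setminus z'}\Big[\ln(6n)+\beta\,\partial_u(\hat g(s_u))^+\Big]+\frac1n\sum_{s=1}^T\sum_{u\in H(s)}\sigma\big(\beta\partial_u(\hat g(s))\big)+T\kappa(z). \tag{2}$$

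We call the first sum the *removal cost* and the second the *holding cost*.

**Lemma 1.** *There is an event $\mathcal E$, determined by the schedule and the driving variables of the block, with $\mathbb P(\mathcal E)\ge\frac12e^{-\mathbb EX}$ and the following properties. On $\mathcal E$, a system that starts below $z$ ends below $z'$. On $\mathcal E$, no next unit $u$ of $z$ has an up signal of strength $\partial_u(z)$.*

*Proof.* Define $\hat g^i$ like $\hat g$, using the sure links of agent $i$. Below, $i$ denotes the agent of $u$. Let $\mathcal E$ be the event that:

- (a) each $u\in z\setminus z'$ has a down signal of strength $\partial_u(\hat g^i(s_u))$ at iteration $s_u$;
- (b) at every other iteration $s$, no $u\in H(s)$ has an up signal of strength $\partial_u(\hat g^i(s))$, and no next unit $u$ of $z$ has one of strength $\partial_u(z)$;
- (c) every link is sure at some iteration after $T/2$.

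Assume (a) and (b). By induction and supermodularity, $a\le g(s)$ at the start of iteration $s$, and $b^i\le\hat g^i(s)$ after its first step. So $a\le z'$ throughout the second half of the block, and (c) brings the records below $z'$. No up signal occurs at a scheduled iteration, because there $V>2/3$.

Condition on the schedule and the sure links. The signals forbidden at an unscheduled iteration have total probability at most $1/2$, and $1-x\ge e^{-2x}$ on $[0,1/2]$. Hence (a) and (b) hold with probability at least $e^{-X'}$, where $X'$ is (2) with $\hat g^i$ in place of $\hat g$ in each term.

Given the schedule, both $e^{-X'}$ and the indicator of (c) are nondecreasing functions of the independent indicators of sure links. Such functions are nonnegatively correlated, by Harris's inequality [15]. Also, (c) fails with probability at most $\frac12n^2e^{-pT/2}\le\frac12$. Jensen's inequality now gives $\mathbb P(\mathcal E)\ge\frac12e^{-\mathbb EX'}$.

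Finally, given the schedule, $\hat g^i$ and $\hat g$ have the same law outside coordinate $i$. So $\mathbb EX'=\mathbb EX$, term by term. ∎

Passing to a single observer lets us add up the marginals of different agents as increments of one potential. The next lemma uses this.

Suppose that $g(s_0+1)=y$. Let $y'\le y$ be such that $W=y\setminus y'$ has at most one unit per agent. To remove $W$ *in random order with spread $t$*, draw independent uniform keys $\chi_u\in[0,1)$ and set

$$s_u=s_0+\lfloor t\chi_u\rfloor+\#\{u'\in W:\chi_{u'}\le\chi_u\}.$$

These iterations are distinct and lie in $(s_0,s_0+t+n]$. Nothing else is scheduled in that interval.

**Lemma 2.** *Condition on $\hat g(s_0)$ and let $\omega=|\hat g(s_0)\setminus y|$. Then*

$$\mathbb E\sum_{u\in W}\partial_u(\hat g(s_u))\le\phi(y)-\phi(y')+4\omega+\frac{2|W|}{pt}.$$

*Proof.* Call agent $j$ *stale* if $\hat g_j(s_0)>y_j$. There are at most $\omega$ stale agents. Let the profile $R$ equal $\hat g(s_0)$ on them and $0$ elsewhere. Let $W_x$ contain each unit of $W$ independently with probability $x$, and put

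$$F_u(x)=\mathbb E\,\partial_u\big((y\setminus W_x)\vee R\big).$$

This function is nonincreasing, with values in $[-1,1]$.

We have $\hat g(s_u)\le(y\setminus W')\vee R$, where $W'$ consists of the units of $W$ whose removal the observer has heard by iteration $s_u$. If $\chi_{u'}<\chi_u$, then $s_u-s_{u'}\ge t(\chi_u-\chi_{u'})$. Given the keys, $W'$ therefore stochastically dominates a set that contains each $u'$ independently with probability $1-e^{-pt(\chi_u-\chi_{u'})^+}$.

Fix $\chi_u=x$ and average over the other keys. The inclusions in the latter set remain independent, and each has probability at least $(x-1/(pt))^+$. Hence

$$\mathbb E\,\partial_u(\hat g(s_u))\le\int_0^1F_u\big((x-\tfrac1{pt})^+\big)\,dx\le\int_0^1F_u(x)\,dx+\frac2{pt}.$$

Now $\sum_u\int_0^1F_u$ is the expected sum of the marginals $\partial_u(\,\cdot\vee R)$ when $W$ is deleted from $y$ in the order of the keys. The terms of the agents that are not stale telescope, and the others contribute at most $\omega$. The sum is thus at most $\phi(y\vee R)-\phi(y'\vee R)+\omega$. Since $|R\setminus y|=\omega$ and $|R\setminus y'|\le2\omega$, normalization completes the proof. ∎

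### B. A Sufficient Condition on the Connectivity

In this subsection, $K$ is a large absolute constant and

$$\varepsilon=K\big(\sqrt{\tau/\gamma}+\tau\ln N\big),\qquad t=\big\lceil n\sqrt{\beta/\gamma}\,\big\rceil,\qquad L=2t+2n,\qquad T=2NL.$$

Assume for now that $\varepsilon\le1/2$. Since $\beta\varepsilon=K(\sqrt{\beta/\gamma}+\ln N)$ and $N\ge n\ge 2$, a large $K$ gives

$$e^{-pt}\le\frac1{pt}\le\varepsilon,\qquad \frac Ln\le\beta\varepsilon,\qquad\frac1\gamma\le\beta\varepsilon,\qquad4nT\le e^{\beta\varepsilon}. \tag{3}$$

Also $T\ge4Nt\ge4p^{-1}\ln n$, so Lemma 1 applies.

We will compare the system with a reversible chain on a special set of profiles. At these profiles nobody wants to move up, and a few outdated records can tempt only a few agents to do so.

**Definition 3.** For $y\le y'$, let $E(y,y')$ be the set of next units $u$ of $y$ with $\partial_u(y')>-\varepsilon$. For each $y$, fix a profile $y^\circ\ge y$ that maximizes

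$$\varepsilon|E(y,y')|-|y'\setminus y|$$

over $y'\ge y$. The maximum is nonnegative. If it is zero, we call $y$ *stable* and take $y^\circ=y$.

The top profile $(k_1,\dots,k_n)$ is stable. At a stable profile, every next unit has marginal at most $-\varepsilon$. Comparing $y^\circ$ with $b\vee y^\circ$ gives, for all profiles $y$ and $b$,

$$\#\{\text{next units }u\text{ of }y:\ u\notin E(y,y^\circ),\ \partial_u(b)>-\varepsilon\}\le|b\setminus y|/\varepsilon. \tag{4}$$

If $y$ is not stable, a *free step* takes it to $y^+=y^\circ\cup E(y,y^\circ)$. The units of $y^\circ\setminus y$ are the *helpers*, and those of $y^+\setminus y^\circ$ form the *wave*. The number of helpers is below $\varepsilon|E(y,y^\circ)|$, hence below both $\varepsilon|y^+\setminus y|$ and $n$. The wave has at most one unit per agent, and each of its units has marginal above $-\varepsilon$ at every profile above $y^\circ$. Therefore

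$$\phi(y^+)-\phi(y)\ge-2\varepsilon|y^+\setminus y|. \tag{5}$$

Repeated free steps lead from $y$ to a stable profile $\operatorname{cl}(y)\ge y$.

A *cascade* is a sequence $z'=y_0<y_1<\dots<y_\ell=z$ between stable profiles with the following property. If $y_{k-1}$ is not stable, step $k$ is its free step. If it is stable, step $k$ adds one next unit $u$, called a *seed*, at cost $-\partial_u(y_{k-1})$. The cost of the cascade is the total cost of its seeds.

**Lemma 3.** *Suppose that a cascade of cost $c$ leads from $z'$ to $z>z'$, and let $r=|z\setminus z'|$. Then there is a schedule for which the event of Lemma 1 satisfies*

$$\mathbb P(\mathcal E)\ge\exp\big(-\beta[\phi(z)-\phi(z')+c+20\varepsilon r]\big).$$

*Proof.* Let $D_k=y_k\setminus y_{k-1}$ and $D_{\ell+1}=\emptyset$. We undo the cascade in consecutive rounds of $L$ iterations, numbered $k=\ell,\dots,1$. A round that undoes a seed removes it in its first iteration. A round that undoes a free step first removes the wave in random order with spread $t$. It then removes the helpers in the following $n$ iterations. Every round ends with at least $t$ unscheduled iterations, and all rounds are over by iteration $NL=T/2$.

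Let $\omega_k=|\hat g\setminus y_k|$ just before round $k$. A unit of $D_l$ with $l>k$ is counted only if its agent went unheard for at least $t(l-k)$ iterations after the removal. By (3),

$$\sum_k\mathbb E\,\omega_k\le r\sum_{m\ge1}e^{-ptm}\le2\varepsilon r. \tag{6}$$

*Removal cost.* Consider a free step. A wave unit has marginal above $-\varepsilon$ when it is removed, so taking the positive part adds at most $\varepsilon$. Each helper has marginal at most $1$, and accounts for at most $1$ in $|\phi(y_{k-1}^\circ)-\phi(y_{k-1})|$. Lemma 2 and (3) give

$$\mathbb E\sum_{u\in D_k}\partial_u(\hat g(s_u))^+\le\phi(y_k)-\phi(y_{k-1})+5\varepsilon|D_k|+4\,\mathbb E\,\omega_k.$$

For a seed, the marginal is negative if $\omega_k=0$, so its positive part is at most $\omega_k$. The increments of $\phi$ over the free steps add up to $\phi(z)-\phi(z')+c$. By (6) and $\ln(6n)\le\beta\varepsilon$, the expected removal cost is at most

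$$\beta[\phi(z)-\phi(z')+c+14\varepsilon r].$$

*Holding cost.* Held units with marginal at most $-\varepsilon$ contribute at most $Te^{-\beta\varepsilon}\le1/4$ in total. We count the other held units, each of which contributes at most $1/n$ per iteration.

During round $k$, at most $|D_k|+|D_{k+1}|$ held units belong to agents that have a unit in $D_k\cup D_{k+1}$. Every other held unit is a next unit of $y_k$ outside $E(y_k,y_k^\circ)$, since that set lies in $D_{k+1}$. By (4), at most $\omega_k/\varepsilon$ of these have marginal above $-\varepsilon$ at $\hat g(s)$. By (3) and (6), the rounds contribute at most $4rL/n\le4\beta\varepsilon r$ in expectation.

After the last round, $g=z'$ is stable. By (4), the remaining iterations contribute in expectation at most

$$\frac1{n\varepsilon}\sum_{d\ge1}r(1-p)^{t+d}\le\frac r\gamma\le\beta\varepsilon r.$$

Finally, $T\kappa(z)\le1/4$ and $\frac14+\frac14+\ln2\le\beta\varepsilon r$. Adding all the terms and applying Lemma 1 proves the claim. ∎

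The following theorem shows that outdated information moves the outcome no further than a small linear tilt of the potential would.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every normalized supermodular potential game under the dynamics of Section II-B. Let $0<\delta<1$ and*

$$h\ge C\Big(\sqrt{\frac{\tau}{np}}+\tau\ln\frac N\delta\Big).$$

*Let $a^+$ maximize $\phi(a)+h|a|$, and let $a^-$ maximize $\phi(a)-h|a|$. Then*

$$\mu(a^-\le a\le a^+)\ge1-\delta.$$

*In particular, a maximizer with margin $h$ has stationary probability at least $1-\delta$.*

*Proof.* Take $C>2K$. If $\varepsilon>1/2$, then $h>1$. In that case $a^+$ and $a^-$ are the top and bottom profiles, and there is nothing to prove. So assume $\varepsilon\le1/2$.

We construct a Markov chain $Y$ on the stable profiles. It makes one transition per block of $T$ iterations, and the system is below $Y$ at the end of every block.

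*Upward transitions.* Within a block, start a process $Z$ at a stable profile $z'$. Whenever a next unit $u$ of $Z$ has an up signal of strength $\partial_u(Z)$, replace $Z$ by $\operatorname{cl}(Z\cup\{u\})$. A system that starts below $z'$ stays below $Z$. For $z>z'$, let $Q(z',z)$ be the probability that $Z$ ends the block at $z$. These probabilities sum to at most $Te^{-\beta\varepsilon}\le1/4$.

Each trajectory of $Z$ defines a cascade, which is determined by its sequence of seeds. Suppose $Q(z',z)>0$. Let $r=|z\setminus z'|$, and let $c$ be the least cost of a cascade from $z'$ to $z$. There are at most $(nT)^j$ choices of agents and iterations for $j$ seeds. Since $\sigma(x)\le e^x$,

$$Q(z',z)\le\sum_{j=1}^r(nT)^j(2n)^{-j}e^{-\beta c}\le T^re^{-\beta c}. \tag{7}$$

*Downward transitions.* For any profile $z$, put $\nu(z)=\exp(\beta[\phi(z)+21\varepsilon|z|])$. For stable $z'<z$, define

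$$Q(z,z')=Q(z',z)\,\nu(z')/\nu(z).$$

When this is positive, let $\mathcal E_{z,z'}$ be the event of Lemma 3 for a cascade of least cost. By (3) and (7),

$$Q(z,z')\le(4n)^{-r}\,\mathbb P(\mathcal E_{z,z'}).$$

*The coupling.* Suppose that $Y=z$ at the start of a block. Independently of everything else, select at most one target $z'<z$, each with probability $Q(z,z')/\mathbb P(\mathcal E_{z,z'})$. At most $n^r$ targets lie $r$ units below $z$, so these probabilities sum to at most $1/3$.

If a target $z'$ is selected, draw its schedule, and set the new $Y$ to $z'$ if $\mathcal E_{z,z'}$ occurs. In all other cases, the new $Y$ is the final value of $Z$ started at $z$. Either way, the system ends the block below the new $Y$.

By Lemma 1, $Z$ does not move on $\mathcal E_{z,z'}$. So the downward transitions take no probability away from the upward ones, and $Y$ has the off-diagonal transition probabilities $Q$. It is reversible with respect to $\nu$. It is irreducible because the top profile is reachable from everywhere, and aperiodic because $\frac14+\frac13<1$.

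Start $Y$ at the top profile and let the number of blocks grow. This gives

$$\mu(a\not\le a^+)\le\sum_{z\text{ stable},\ z\not\le a^+}\nu(z)\Big/\sum_{z\text{ stable}}\nu(z). \tag{8}$$

*Bounding (8).* Let $z$ be stable with $r=|z\setminus a^+|\ge1$. By supermodularity and the choice of $a^+$,

$$\phi(z)-\phi(z\wedge a^+)\le\phi(z\vee a^+)-\phi(a^+)\le-hr.$$

Let $\hat z=\operatorname{cl}(z\wedge a^+)$, and let $r'$ be the number of units that this closure adds. By (5),

$$\nu(z)\le\nu(\hat z)\,e^{-\beta(h-21\varepsilon)r}\,e^{-19\beta\varepsilon r'}.$$

Given $\hat z$, $r$ and $r'$, there are at most $n^{r+r'}$ possible $z$. We have $ne^{-19\beta\varepsilon}\le1/2$, and $ne^{-\beta(h-21\varepsilon)}\le\delta/5$ if $C$ is large enough. So (8) is at most $2\sum_{r\ge1}(\delta/5)^r\le\delta/2$.

Reversing the order of every action set preserves the assumptions and gives $\mu(a\not\ge a^-)\le\delta/2$. Finally, a maximizer with margin $h$ maximizes both tilted potentials. ∎

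**Remark 1.** Suppose that $a^*$ has margin $\theta$ and that $\tau\ln(N/\delta)\le\theta/(2C)$. Then the target probability $1-\delta$ is met whenever

$$p\ge\frac{4C^2\,\tau}{n\,\theta^2}.$$

The two-agent game of [1] is supermodular once B and L are labeled $0$. With the substitute utilities used there, its transition lies at $p=1/(1+e^{-1/\tau})$. With last-heard actions, a constant times $\tau$ suffices for small $\tau$.

### C. An Example That Matches the Bound

We now show that neither term of (1) can be reduced, even for pairwise interactions.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let every link be up with probability exactly $p$, and suppose that*

$$n\ge\tau^{-4},\qquad\frac\tau{np}\le c_0,\qquad\tau\ln n\le c_0. \tag{9}$$

*Then there is a normalized supermodular potential game with $n$ agents, binary actions and pairwise interactions whose maximizer $a^*$ has margin*

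$$c_0\Big(\sqrt{\frac\tau{np}}+\tau\ln n\Big)$$

*and satisfies $\mu(a^*)\le1/2$.*

*Proof.* Put $\lambda=\sqrt{\beta/\gamma}$, so that $\sqrt{\tau/\gamma}=\tau\lambda$. The game $\phi(a)=(\tau\ln n)|a|$ has margin $\tau\ln n$ and $\mu(a^*)=(1+1/n)^{-n}\le1/2$. This settles the case $\lambda\le K_0\ln n$, for any constant $K_0$.

It remains to treat the case where $\lambda/\ln n$ and $\beta\gamma$ both exceed a large constant. We may therefore argue along an arbitrary sequence of parameters with

$$\lambda/\ln n\to\infty,\qquad\beta\gamma\to\infty,\qquad\beta\le n^{1/4}.$$

Then $\lambda=o(\beta)$, $1/\gamma=o(\lambda)$, $n\to\infty$, and eventually $n^{-5/4}\le p\le n^{-3/4}$. Below, $c$ denotes positive absolute constants.

*Step 1: the game.* Fix a small constant $\rho_0>0$, to be chosen at the end. There are $\lceil\rho_0n\rceil$ *leaders*, and the other $M$ agents are *followers*. Write the number of leaders as $\rho M$, so that $\rho_0\le\rho\le2\rho_0$ for large $n$. Let $x$ and $y$ be the fractions of leaders and of followers who play $1$. Set

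$$\theta=\rho\tau\lambda,\qquad\phi(a)=\theta|a|-\frac{\rho M}4f(x,y),$$

$$f(x,y)=2x(1-y)+y-\frac{y^2}2-\frac{x^2}2=\frac12-\frac{(1-y-2x)^2}2+\frac{3x^2}2. \tag{10}$$

The marginals are

$$\theta+\tfrac14(x+2y-2)\ \text{ for a leader},\qquad\theta+\tfrac\rho4(2x+y-1)\ \text{ for a follower}, \tag{11}$$

where the agent's own action is counted as $1/2$. So the game is pairwise, supermodular and normalized.

The function $f$ is concave in each variable and nonnegative at the four corners of the unit square. Hence $f\ge0=f(1,1)$, and the all-ones profile is a maximizer with margin $\theta$. Let $B=\rho M/8$ be the value of $\rho Mf/4$ at the saddle $(0,1)$.

The saddle is reached from the maximizer by moving the few leaders, and from the zero state by moving the many followers. We show that outdated records hinder the second passage more.

*Step 2: reaching the zero state.* Apply Lemma 1 with $z$ the top profile, $z'=0$ and a block of $n^2$ iterations. Let $t=\lceil n\lambda\rceil$. Remove the leaders in random order with spread $t$, wait $t$ iterations, and then remove the followers in consecutive iterations.

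While the leaders are being removed, their marginals are positive. By Lemma 2, these have expected sum at most $B+\theta\rho M+2\rho M\tau\lambda$. By (11), the positive part of a follower's marginal has expectation at most $\theta+e^{-pt}$. Moreover,

$$\beta e^{-pt}\le\lambda\sqrt{\beta\gamma}\,e^{-\sqrt{\beta\gamma}}=o(\lambda).$$

Until the last removal, the holding cost is at most $2\lambda+4$ per leader and $1$ per follower. Consider the iteration $d$ steps after the last removal. All marginals are then at most $-\rho/8$, unless the observer's record has $2x+y>1/4$. By Markov's inequality, this has probability at most $12e^{-pd}$. The remaining holding cost therefore has expectation at most $12/p+n^2e^{-\beta\rho/8}=o(\lambda M)$.

Also $n\ln(6n)=o(\lambda M)$ and $\beta\theta n\le2\rho\lambda M$. So, from any state, the system is in the zero state after $n^2$ iterations with probability at least

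$$\alpha=\exp(-\beta B-7\rho\lambda M). \tag{12}$$

*Step 3: a likelihood bound for escaping.* Start in the zero state and run $T=n^4$ iterations. A *flip* is a move from $0$ to $1$. Its *cost* is minus the agent's marginal at its own records.

Let $S$ be the set of agents who have flipped so far, and let $\bar x,\bar y$ be its fractions of leaders and followers. The system is always below $S$. Put $\eta=16\tau\lambda$. We say that the system *escapes* when $1-\bar y-2\bar x$ first drops below $\eta$. At that moment this quantity is still nonnegative. Until then, (11) shows that all marginals are at most $-2\theta$.

Condition on all links, on which iterations have $V>2/3$, and on the driving variables of those iterations. This fixes all down signals. At any other iteration, an agent whose flip would cost $w$ flips with probability at most $e^{-\beta w}/n$.

Let $\Pi_s$ be the product of $e^{\beta w}/T$ over all flips up to iteration $s$. Then $\Pi_s(1+1/T)^{-s}$ is a nonnegative supermartingale. Under the conditioning, we thus have for every $\Lambda$

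$$\mathbb P\big(\max_{s\le T}\ln\Pi_s\ge\Lambda\big)\le e^{1-\Lambda}. \tag{13}$$

We now bound $\Pi$ from below at the moment of escape. Let $\Delta$ count the pairs of followers $(i,j)$ such that $j$ first flips before $i$ does, but $b^i_j=0$ at the first flip of $i$. By (11), the first flips have total cost at least

$$\phi(0)-\phi(S)+\frac{\rho\Delta}{4M}.$$

Each repeated flip contributes a factor of at least $e^{2\beta\theta}/T\ge1$. Let $\Omega\ge0$ be the logarithm of the product of these factors. Use (10), together with $\beta\eta^2=o(\lambda)$ and $\ln T=o(\lambda)$, to obtain

$$\ln\Pi\ge\Lambda_0+G,\qquad\Lambda_0=\beta B-3\rho\lambda M,\qquad G=\frac{3\beta\rho M\bar x^2}8+\frac{\beta\rho\Delta}{4M}+\Omega. \tag{14}$$

*Step 4: every escape pays extra.* Let $q=\lfloor M/4\rfloor$ and $d=\lceil\sqrt\rho\,\lambda n\rceil$. Then $pd\sim\sqrt{\rho\beta\gamma}\to\infty$. Let $\mathcal G$ be the event that both of the following hold within $[1,T]$.

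- (i) For every interval of at most $1/(4p)$ iterations and every set of at least $n^{2/3}$ agents, at least half of the links inside the set are never up in the interval.
- (ii) For every interval of $d$ iterations, at most $q^2/6$ links are never up in the interval.

In (i), a given link is up at some time with probability at most $1/4$. In (ii), it is never up with probability $o(1)$. Hoeffding's inequality and a union bound give

$$\mathbb P(\mathcal G^c)\le T^22^ne^{-cn^{4/3}}+Te^{-cn^2}\le e^{-\beta n}.$$

Let $\mathcal H$ be the event that, in some interval of $d$ iterations within $[1,T]$, at least $q/3$ agents have no down signal of strength $0$. Then

$$\mathbb P(\mathcal H)\le T2^ne^{-dq/(18n)}\le e^{-c\sqrt\rho\,\lambda M}.$$

We claim that on $\mathcal G\setminus\mathcal H$ every escape has

$$G\ge c\sqrt\rho\,\lambda M. \tag{15}$$

Since $\lambda=o(\beta)$, any bound of the form $G\ge c\rho\beta M$ implies (15). If $\bar x>1/10$ at the escape, the first term of $G$ gives such a bound.

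Otherwise $\bar y\ge3/4$ at the escape. Let $A_1,A_2,A_3$ be the first, second and third groups of $q$ followers in the order of their first flips. Let $s_k$ be the iteration at which the last member of $A_k$ first flips. Up to $s_3$ we have $1-\bar y-2\bar x\ge1/20$, so every flip of a follower costs at least $\rho/100$. There are two cases.

*Fast passage: $s_2-s_1\le2d$.* Cut $(s_1,s_2]$ into $k\le10\sqrt{\rho\beta\gamma}$ intervals of at most $1/(4p)$ iterations each. Note that $k\le10n^{1/4}$. Group the members of $A_2$ by the interval of their first flip. Groups with fewer than $n^{2/3}$ members contain $o(n)$ agents in total. In each other group, (i) shows that at least half of the pairs count toward $\Delta$. By the Cauchy–Schwarz inequality, $\Delta\ge cM^2/k$. Hence

$$G\ge\frac{c\,\beta\rho M}{\sqrt{\rho\beta\gamma}}=c\sqrt\rho\,\lambda M.$$

*Slow passage: $s_2-s_1>2d$.* If at least $q/3$ members of $A_1$ flip again by $s_3$, then $\Omega\ge c\rho\beta M$. So assume that fewer do.

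Outside $\mathcal H$, fewer than $q/3$ members of $A_1$ lack a down signal of strength $0$ in $(s_2-2d,s_2-d]$. Such a signal returns an agent to $0$, because all marginals are negative. So at least $q/3$ members of $A_1$ play $0$ throughout $(s_2-d,s_3]$.

A pair formed by one of these agents and a member of $A_3$ counts toward $\Delta$ if its link is up at some time in $(s_2-d,s_2]$. By (ii), $\Delta\ge q^2/3-q^2/6$, so $G\ge c\rho\beta M$. This proves (15).

The events $\mathcal G$ and $\mathcal H$ are fixed by the conditioning in (13). Apply (13) with $\Lambda=\Lambda_0$ on $\mathcal H$, and with $\Lambda=\Lambda_0+c\sqrt\rho\,\lambda M$ on $\mathcal G\setminus\mathcal H$. This yields

$$\mathbb P(\text{escape by }T)\le e^{-\beta n}+6\exp\big(-\beta B+3\rho\lambda M-c\sqrt\rho\,\lambda M\big). \tag{16}$$

*Step 5: the stationary distribution.* Cut $[1,T]$ into $n^2$ windows of $n^2$ iterations. Call a window *resetting* if:

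- it contains no up signal of strength $-2\theta$;
- every agent has a down signal of strength $0$ in its first half;
- every link is up at some time in its second half.

Windows are resetting independently, each with probability $1-o(1)$. If the system has not escaped, a resetting window ends in the zero state.

Let $\alpha'$ be the probability that the return time to the zero state exceeds $T$. Then $\alpha'$ is at most $e^{-n^2}$ plus the bound (16). Choose $\rho_0$ so small that $c\sqrt\rho\ge11\rho$ in (16). Since $\lambda\to\infty$ and $\alpha\ge e^{-\beta n/2}$, comparison with (12) gives $\alpha'/\alpha\le e^{-n}$ eventually.

The system leaves the zero state in its first iteration with probability at most $e^{-2\beta\theta}$. From any state, it reaches the zero state in expected time at most $n^2/\alpha$. The mean return time is therefore at most

$$1+n^4e^{-2\rho\lambda}+n^2\alpha'/\alpha\le1+1/n.$$

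The stationary probability of a state is the reciprocal of its mean return time. So, with probability at least $1-1/n$, every agent plays $0$, whereas every agent plays $1$ in the maximizer. The margin is at least $\rho_0\tau\lambda\ge\frac12\rho_0(\tau\lambda+\tau\ln n)$, which completes the proof. ∎

**Corollary 1.** *Let all links be up with probability $p$. Let $\theta_{\rm crit}$ be the supremum of the margins of normalized supermodular potential games with $n$ agents and binary actions in which the maximizer has stationary probability at most $1/2$. In the range (9),*

$$\theta_{\rm crit}=\Theta\Big(\sqrt{\frac\tau{np}}+\tau\ln n\Big),$$

*with absolute constants.*

*Proof.* Combine Theorem 1, with $N=n$ and $\delta=1/4$, and Theorem 2. ∎

## IV. Conclusions

We studied BLLL over packet-dropping links when the agents reuse the last actions they have heard. For normalized supermodular potential games with unit moves, outdated information acts at most like a tilt of order $\sqrt{\tau/(np)}$, in addition to a thermal term of order $\tau\ln N$. The bound does not depend on the interaction structure, and a pairwise binary game attains it in the range (9).

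The results concern the stationary distribution. They assume independent links and that every agent listens in every iteration. We have not determined the critical margin outside (9), and we make no claim about convergence times or about games that are not supermodular.

## References

[1] A. Muralidharan, Y. Yan and Y. Mostofi, "Binary log-linear learning with stochastic communication links," *IEEE MILCOM*, 2015. arXiv:1412.4166.

[2] D. Monderer and L. S. Shapley, "Potential games," *Games and Economic Behavior*, vol. 14, 1996.

[3] L. E. Blume, "The statistical mechanics of strategic interaction," *Games and Economic Behavior*, vol. 5, 1993.

[4] J. R. Marden and J. S. Shamma, "Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation," *Games and Economic Behavior*, vol. 75, 2012.

[5] P. N. Brown, H. P. Borowski and J. R. Marden, "Are multiagent systems resilient to communication failures?" arXiv:1710.08500, 2017.

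[6] A. Maddux, R. Ouhamma and M. Kamgarpour, "Finite-time convergence to an ε-efficient Nash equilibrium in potential games," arXiv:2405.15497, 2024.

[7] E. Akyol and M. M. Vasconcelos, "Distributed learning over noisy communication networks," arXiv:2601.20723, 2026.

[8] C. De Sa, K. Olukotun and C. Ré, "Ensuring rapid mixing and low bias for asynchronous Gibbs sampling," arXiv:1602.07415, 2016.

[9] C. Daskalakis, N. Dikkala and S. Jayanti, "HOGWILD!-Gibbs can be PanAccurate," arXiv:1811.10581, 2018.

[10] C. Alós-Ferrer and N. Netzer, "The logit-response dynamics," *Games and Economic Behavior*, vol. 68, 2010.

[11] C. Alós-Ferrer and N. Netzer, "Robust stochastic stability," *Economic Theory*, vol. 58, 2015.

[12] D. Okada and O. Tercieux, "Log-linear dynamics and local potential," *Journal of Economic Theory*, vol. 147, 2012.

[13] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

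[14] G. Owen, "Multilinear extensions of games," *Management Science*, vol. 18, 1972.

[15] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philosophical Society*, vol. 56, 1960.

[16] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984.
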